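\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tan}{Tan}

\title{The stability of equilibria of differentiable potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove Lyapunov's conjecture on jets in any number of degrees of freedom: if the $r$th Taylor polynomial of a $C^r$ potential rules out a local minimum at an equilibrium of a natural mechanical system, then the equilibrium is unstable. It follows that a Taylor polynomial decides stability exactly when it decides local minimality, and that a stable equilibrium of a $C^\infty$ potential is a strict local minimum up to a flat function. We also obtain a motion that tends to the equilibrium at the fastest possible rate, and we show that the instability survives small nonconservative forces.
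\end{abstract}

\maketitle

\section{Introduction}

When does a Taylor polynomial of the potential energy decide whether an equilibrium is stable? Let $f$ be a function of class $C^r$, $r\ge 2$, near $0\in\R^n$, with $f(0)=0$ and $\nabla f(0)=0$. Let $G(x)$ be a positive definite symmetric matrix of class $C^2$. The origin is an equilibrium of the natural mechanical system
\begin{equation}\label{EL}
\frac{d}{dt}\big(G(x)\dot x\big)-\frac12\nabla_x\langle G(x)\dot x,\dot x\rangle=-\nabla f(x).
\end{equation}
By the Lagrange--Dirichlet theorem, it is stable if it is a strict local minimum of $f$. Ph\d{a}m \cite{Pham} studied when local minimality can be read from the $r$th Taylor polynomial $T^rf$ of $f$ at $0$. Our aim is to show that his question and the one above have the same answer. Two examples indicate what is involved.

\begin{example}\label{Ex1}
(i) The $C^\infty$ potential $e^{-1/x^2}\sin(1/x)$ on $\R$ has no local minimum at $0$. The equilibrium is nevertheless stable, because potential barriers accumulate at it. This phenomenon was found by Painlev\'e and Wintner (see \cite{Wintner}). No Taylor polynomial sees the negative values.

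(ii) Let $f(x,y,z)=(y^2+z^2-x^3)^2-x^5y+g(x,y,z)$, where $g$ is any $C^7$ function with $T^7g\equiv0$. The Hessian vanishes at the origin, and $f$ is initially positive along every ray. Still, $f(t^2,t^3,0)=-t^{13}+o(t^{14})$, so $T^7f$ rules out a local minimum. The negative values lie near a singular surface, and $g$ may oscillate infinitely often. We shall see that the equilibrium is unstable for every such $g$.
\end{example}

The conjecture that an equilibrium is unstable whenever a Taylor polynomial of the potential rules out a local minimum goes back to Lyapunov \cite{Lyapunov}; see \cite{AG} for its history and \cite{Barone} for the underlying notion. It was known when the first nonzero form of the potential takes a negative value, and in related cases where a homogeneous term decides \cite{KP,Lyapunov,MN}. Garcia and Tal \cite{GT} proved it for $n=2$, and Freire, Garcia and Tal \cite{FGT} proved it when the kernel of the Hessian has dimension at most two. A further class of jets is treated in \cite{AG}.

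The converse of the Lagrange--Dirichlet theorem for \emph{analytic} potentials was settled recently. Yuan \cite{Yuan} treated critical points that are not minima, with $G=I$. Beretti, Jentzen and Kuckuck \cite{BJK} proved that stability is equivalent to strict minimality when $G$ is smooth and $f$ is definable in a polynomially bounded o-minimal structure. These theorems apply to the polynomial $T^rf$ but not to $f$. Their asymptotic motions are built from formal solutions, whereas a $C^r$ function has no expansion beyond order $r$.

We prove the conjecture for $C^r$ potentials, for all $n$ and $r$, with no assumption on the Hessian or the critical set. The number
\[
\mu_r(f):=\liminf_{x\to0}\frac{f(x)}{\|x\|^r}\in[-\infty,+\infty]
\]
depends only on $T^rf$. The $C^r$ potentials with this Taylor polynomial turn out to be all stable if $\mu_r(f)>0$, all unstable if $\mu_r(f)<0$, and of both kinds if $\mu_r(f)=0$. The second assertion is the conjecture (Theorem~\ref{Main}). In that case we also construct an asymptotic motion with an exact rate of decay, and we show that no sufficiently small force of order $\|x\|^{r-1}$, even a time-dependent one, restores stability (Theorem~\ref{Rate}). One consequence is that Example~\ref{Ex1}(i) is typical: every stable $C^\infty$ potential differs by a flat function from one with a strict local minimum. The results of \cite{BJK,Yuan} on asymptotic motions of analytic potentials are recovered as a special case, by a different method.

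We use a Chetaev function built from an expanding vector field, a strategy due to Palamodov \cite{Palamodov}; see also \cite{Burgos1}. The $C^1$ field asserted in \cite{Palamodov} does not exist in general \cite[Appendix~A]{Yuan}. Our main tool is a field, smooth away from the origin, that satisfies Euler's identity for $T^rf$ approximately on a horn-neighbourhood of its zero set. Its construction is modelled on the Lipschitz stratifications of Mostowski \cite{Mostowski} and Parusi\'nski \cite{Parusinski}, although we do not use their existence.

Section~\ref{S2} collects definitions and facts from subanalytic geometry. The vector fields are constructed in Section~\ref{S3}. The theorems and their corollaries are proved in Section~\ref{S4}.

\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
We write $\rho=\|x\|$ for the Euclidean norm, $\B_\delta$ for the closed ball of radius $\delta$ about $0$, $\Tan_xM$ for a tangent space, and $DX$ for the Jacobian matrix of a map $X$. The matrix $G$ is fixed. After a linear change of coordinates, which does not affect the sign of $\mu_r$, we assume that $G(0)=I$.

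A \emph{potential} is a $C^2$ function $f$ near $0$ with $f(0)=0$ and $\nabla f(0)=0$. We call $f$ \emph{stable} if $(x,\dot x)=(0,0)$ is Lyapunov stable for \eqref{EL}, and \emph{unstable} otherwise. An \emph{asymptotic motion} is a nonconstant solution with $(x(t),\dot x(t))\to(0,0)$ as $t\to+\infty$. Since \eqref{EL} is reversible, a potential with an asymptotic motion is unstable. Following \cite{Pham}, we let $\cF_r$ be the set of $C^r$ functions $g$ near $0$ whose derivatives of orders $0,\dots,r$ vanish at $0$. They satisfy $g=o(\rho^r)$ and $\nabla g=o(\rho^{r-1})$.

\begin{definition}
Let $\alpha\ge2$ be rational and $a>0$. A \emph{model of depth $(\alpha,a)$} is a semialgebraic potential $T\colon\R^n\to\R$, analytic off the origin, such that
\[
\min_{\|x\|=\rho}T(x)=-(a+o(1))\rho^\alpha\quad\text{as }\rho\to0 .
\]
\end{definition}

\begin{lemma}\label{Tri}
Let $f$ be a $C^r$ potential and $T=T^rf$.
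\begin{enumerate}[{\rm (i)}]
\item If $\mu_r(f)<0$, then $T$ is a model of some depth $(\alpha,a)$ with $\alpha\le r$.
\item If $\mu_r(f)=0$, there is a rational $\alpha>r$ such that $T+\rho^\alpha$ has a strict local minimum at $0$ and $T-\rho^\alpha$ is a model of depth $(\alpha,1)$. Both functions belong to $f+\cF_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $m(\rho)=\min_{\|x\|=\rho}T(x)$ is semialgebraic and $O(\rho^2)$. So either it vanishes for small $\rho$, or it is equivalent to a nonzero multiple of a rational power of $\rho$ with exponent at least $2$. Moreover $\mu_r(f)=\lim m(\rho)/\rho^r$. This gives (i). In case (ii), choose a rational $\alpha>r$ with $m(\rho)=o(\rho^\alpha)$.
\end{proof}

\subsection{Subanalytic sets}
``Subanalytic'' always means globally subanalytic. We use freely that these sets form an o-minimal structure with analytic cell decomposition \cite{DM}.

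A \emph{sheet} of dimension $k$ in $\R^n$ is a bounded subanalytic set which, in some orthonormal coordinates $(u,y)\in\R^k\times\R^{n-k}$, is the graph of an analytic map $\xi\colon\Omega\to\R^{n-k}$ with $\Omega$ open and $\|D\xi\|\le1$. Points and bounded open subanalytic sets are sheets.

Every bounded subanalytic set is a finite union of sheets. Indeed, let $k$ be its dimension. Outside a set of smaller dimension it is a finite union of manifolds, on each of which the tangent planes are close to a fixed $k$-plane. By cell decomposition, each of these is a finite union of graphs over that plane, again outside a set of smaller dimension. Induction on $k$ finishes the argument.

A compact subanalytic set $F\subset\R^n$ is the image of a compact analytic manifold of the same dimension under an analytic map \cite[Theorem~0.1]{BM}. If $\dim F<n$, its $t$-neighbourhood therefore has volume $O(t)$ as $t\to 0$, and so
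\begin{equation}\label{Int}
\dist(\cdot,F)^{-1/2}\in L^1_{\rm loc}(\R^n).
\end{equation}

We need the preparation theorem of Parusi\'nski \cite{Parusinski} and Lion and Rolin \cite{LR}; see also \cite[Section~2]{CM}. In the following form the bases of the cells have been stratified so that all data are analytic.

\begin{theorem}\label{Prep}
Let finitely many subanalytic functions $h$ on $\R^n\times\R$ and finitely many subanalytic subsets of $\R^n\times\R$ be given. There is a finite partition of $\R^n\times\R$, compatible with these subsets, such that each piece $\Gamma$ projects onto an analytic manifold $\Gamma'\subset\R^n$ carrying an analytic function $\xi$ for which one of the following holds.
\begin{enumerate}[{\rm (a)}]
\item $\Gamma$ is the graph of $\xi$, and each $h(x,\xi(x))$ is analytic.
\item $\Gamma$ is open in $\Gamma'\times\R$ and misses the graph of $\xi$. On $\Gamma$ each $h$ has the form
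\[
h=\varphi_0\,\Psi(\varphi_1,\dots,\varphi_l),\qquad \varphi_j=c_j(x)\,|y-\xi(x)|^{q_j},
\]
where the $c_j$ are analytic, $q_j\in\mathbb Q$, the map $(\varphi_1,\dots,\varphi_l)$ is bounded, and $\Psi$ is analytic and nowhere zero on a neighbourhood of the closure of its image.
\end{enumerate}
The pieces and the functions $\xi$, $c_j$ are subanalytic.
\end{theorem}

The next estimate is familiar from the theory of Lipschitz stratifications; compare \cite{NV}.

\begin{lemma}\label{Grad}
For every subanalytic $h\colon\R^k\to\R$, $k\ge1$, there are a constant $C$ and a nonempty closed subanalytic set $Z$ with $\dim Z<k$ such that, off $Z$, $h$ is analytic and $\|\nabla h(u)\|\dist(u,Z)\le C|h(u)|$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{Prep} with each coordinate in turn in the role of $y$. Let $Z$ be the closure of the union of all non-open pieces and all graphs of the functions $\xi$. On an open piece, differentiation gives $|\partial_yh|\,|y-\xi|\le C|h|$, and $|y-\xi|$ is at least the distance to $Z$.
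\end{proof}

\subsection{Adapted vectors}
Fix $\kappa\in\{0,1\}$ and put $\ell(t)=\kappa\, t\log|t|$, with $\ell(0)=0$. This function is bounded on bounded sets and obeys the Leibniz rule $\ell(st)=s\ell(t)+t\ell(s)$.

\begin{definition}
A \emph{test family} in $\R^n$ is a finite set $\cH$ of subanalytic analytic functions $h\colon M_h\to\R$, where each $M_h\subset\R^n$ is an analytic submanifold. A vector $v$ is \emph{$(\cH,K)$-adapted at $x$} if
\[
v\in \Tan_xM_h\quad\text{and}\quad |dh(x)v-\ell(h(x))|\le K|h(x)|
\]
for every $h\in\cH$ with $x\in M_h$. A vector field is \emph{adapted to $\cH$ on a set} if its values are $(\cH,K)$-adapted at all points of that set, with a single constant $K$.
\end{definition}

\begin{lemma}\label{Lift}
For every test family $\cH$ in $\R^n\times\R^k$ there is a test family $\cH'$ in $\R^n$ with the following property. For each $K$ there is $K'$ such that, if $v$ is $(\cH',K)$-adapted at $x$ and $y\in\R^k$ is arbitrary, then some vector $(v,w)$ is $(\cH,K')$-adapted at $(x,y)$.
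\end{lemma}

\begin{proof}
By induction we may take $k=1$. Apply Theorem~\ref{Prep} to the functions $h\in\cH$, extended by zero, and to the sets $M_h$. For each piece $\Gamma$, put into $\cH'$ the following functions on $\Gamma'$: the constant $1$, the functions $h(x,\xi(x))$ in case (a), and all the $c_j$ in case (b).

Let $(x,y)\in\Gamma$. Then $v$ is tangent to $\Gamma'$. In case (a) take $w=d\xi(x)v$. In case (b) take $w=d\xi(x)v+\ell(y-\xi(x))$. In both cases $(v,w)$ is tangent to $\Gamma$, hence to each $M_h$ containing $(x,y)$. The required inequality is immediate in case (a). In case (b), with differentials evaluated on $(v,w)$,
\[
d\varphi_j-\ell(\varphi_j)=|y-\xi|^{q_j}\big(dc_j-\ell(c_j)\big),
\]
which is at most $K|\varphi_j|$ in absolute value. So $d\varphi_1,\dots,d\varphi_l$ are bounded. Hence the unit $\psi=\Psi(\varphi_1,\dots,\varphi_l)$ satisfies $|d\psi-\ell(\psi)|\le C|\psi|$. The Leibniz rules for $d$ and $\ell$ give $|dh-\ell(h)|\le(K+C)|h|$.
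\end{proof}

\begin{lemma}\label{Verdier}
Let $\Omega\subset\R^k$ be open, $k,l\ge1$, and let $\psi\colon\Omega\times\R^l\to\R$ be subanalytic. Suppose that $\psi(u,z)$ is $1$-Lipschitz in $z$ and $\psi(u,0)=0$. Then there are a constant $C$ and a nonempty closed subanalytic $Z\subset\R^k$ with $\dim Z<k$ such that
\[
\|\partial_u\psi(u,z)\|\dist(u,Z)\le C\|z\|
\]
on a dense open set on which $\psi$ is analytic.
\end{lemma}

\begin{proof}
Let $M$ be a dense open subanalytic set on which $\psi$ is analytic. Apply Lemma~\ref{Lift} with $\kappa=0$ to $\cH=\{\psi|_M,z_1,\dots,z_l\}$. Let $Z$ be the union, over $h\in\cH'$, of the topological boundary of $M_h$ and the set given by Lemma~\ref{Grad} for $h$ extended by zero. Every $v$ with $\|v\|\le\dist(u,Z)$ is then $(\cH',K)$-adapted at $u$, with $K$ fixed. For $(u,z)\in M$ we obtain $w$ with $\|w\|\le K'\|z\|$ and
\[
|\partial_u\psi\, v+\partial_z\psi\, w|\le K'|\psi|\le K'\|z\|.
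\]
Thus $|\partial_u\psi\,v|\le2K'\|z\|$.
\end{proof}

\section{Two vector fields}\label{S3}

For $\kappa=0$ the next proposition is a form of the extension property of Lipschitz stratifications \cite{Mostowski,Parusinski}. For $\kappa=1$ the field is not Lipschitz. What matters then is that the unbounded part of its Jacobian is symmetric and has a sign.

\begin{proposition}\label{Ext}
Let $\kappa\in\{0,1\}$, let $\cH$ be a test family in $\R^n$, and let $F_0$ be a nonempty compact subanalytic subset of a closed ball $\B$, with $\dim F_0<n$. Put $d_0=\dist(\cdot,F_0)$. There is a test family $\cH_0$ with the following property.

Let $X_0$ be a continuous vector field on $\R^n$ that is adapted to $\cH_0$ on $F_0$ and smooth off $F_0$, with $DX_0=\kappa(\log d_0)I+O(1)$. Then there are a compact subanalytic set $F\supset F_0$ with $\dim F<n$ and a continuous vector field $X$ on $\R^n$ such that:
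\begin{enumerate}[{\rm (i)}]
\item $X=X_0$ on $F_0$, and $X$ is adapted to $\cH$ on $\B$;
\item off $F$, the field $X$ is smooth and $DX=\kappa\big((\log d_0)I-B\big)+O(1)$, where $B(x)$ is symmetric and positive semidefinite, and $\|B\|\le\log\big(d_0/\dist(\cdot,F)\big)+O(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We dismantle $\B$ one sheet at a time, and then correct the field along these sheets in the opposite order. All constants are uniform in the point considered.

\smallskip
\emph{Step 1: a filtration.}
We run a recursion whose state is a finite list of sheets together with a test family $\cK$. The \emph{current set} is the union of $F_0$ and the closures of the listed sheets. Initially the list consists of the interior of $\B$, and $\cK=\cH$.

If the list is not empty, pick a sheet $S$ of the largest dimension $k$, the graph of $\xi\colon\Omega\to\R^{n-k}$. Let $\cK^+$ consist of $\cK$ together with the constant $1$ and the entries of $D\xi$, regarded as functions with domain $S$. If $k=0$, put $Z=\emptyset$. Otherwise choose a closed subanalytic $Z\subset\R^k$ with $\dim Z<k$ that contains:
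\begin{itemize}
\item for each $h\in\cK^+$, the boundary of $\{u\in\Omega:(u,\xi(u))\in M_h\}$, and the set given by Lemma~\ref{Grad} for $h(u,\xi(u))$ extended by zero;
\item if $k<n$, the sets given by Lemma~\ref{Verdier} for $\psi(u,z)=\dist((u,\xi(u)+z),F')$, where $F'$ runs over the current set and all earlier current sets.
\end{itemize}
In $\R^n\times\R^n$, with variables $(x',x)$, consider the test family formed by the differences $x_j-x_j'$ and the functions $h(x)$ on $\R^n\times M_h$, $h\in\cK^+$. Lemma~\ref{Lift} gives a test family $\cK'$ in the variable $x'$. Now replace $\cK$ by $\cK^+\cup\cK'$, and replace $S$ by finitely many sheets whose union is the compact set
\[
(\overline S\setminus S)\cup\{(u,\xi(u)):u\in\Omega\cap Z\}.
\]
These sheets have dimension less than $k$, so the recursion ends.

Numbering the states backwards, we obtain compact sets and test families
\[
F_0\subset F_1\subset\dots\subset F_N=\B,\qquad \cH_0\supset\cH_1\supset\dots\supset\cH_N=\cH,
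\]
with $\dim F_{N-1}<n$. This defines $\cH_0$. Put $d_m=\dist(\cdot,F_m)$ and $S_m=F_m\setminus F_{m-1}$. When working with $S_m$, we use the coordinates, the map $\xi$, the set $Z$ and the family $\cH_m^+$ chosen in passing from $F_m$ to $F_{m-1}$. Thus $S_m$ is the graph of $\xi$ over an open set $\Omega_m\subset\Omega\setminus Z$, possibly empty.

Let $p=(u,\xi(u))\in S_m$. Above a shortest segment from $u$ to $\partial\Omega_m$ lies a curve in $S_m$, at most $\sqrt2$ times as long, that ends in $F_{m-1}$. Hence
\begin{equation}\label{Ball}
\|u'-u\|<d_{m-1}(p)/\sqrt2\quad\Longrightarrow\quad u'\in\Omega_m .
\end{equation}
In particular $\dist(u,Z)\ge d_{m-1}(p)/\sqrt2$. By the choice of $Z$, if $h\in\cH_m^+$ and $p\in M_h$, then
\begin{equation}\label{Tang}
\tau\in \Tan_pM_h\quad\text{and}\quad |dh(p)\tau|\le C\,\frac{|h(p)|\,\|\tau\|}{d_{m-1}(p)}\qquad\text{for all }\tau\in \Tan_pS_m .
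\end{equation}
For the entries of $D\xi$ this says that $\|D^2\xi(u)\|\le C/d_{m-1}(p)$.

\smallskip
\emph{Step 2: tubes.}
Let $1\le m<N$. Take a regularized distance $\Delta$ to $F_{m-1}$ \cite[Chapter~VI]{Stein}. It is smooth off $F_{m-1}$, has bounded gradient, and satisfies $c\,d_{m-1}\le\Delta\le\frac14d_{m-1}$ for some $c>0$. For $x=(u,y)$ with $u\in\Omega_m$ put
\[
\pi x=(u,\xi(u)),\qquad s_m(x)=\frac{\|x-\pi x\|}{\Delta(\pi x)} .
\]
Let $U_m$ be the open set $\{s_m<1\}$. Let $P_m(x)$ be the orthogonal projection onto $\Tan_{\pi x}S_m$, and let $Q_m=I-P_m$. On $U_m$ the numbers $d_{m-1}(x)$, $d_{m-1}(\pi x)$ and $\Delta(\pi x)$ are comparable. It follows that $\{s_m\le\frac12\}$ is closed in $\R^n\setminus F_{m-1}$.

Fix a smooth $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $\lambda_m=-\chi(s_m)\log s_m$ on $U_m\setminus S_m$ and $\lambda_m=0$ off $U_m$. Then $\lambda_m\ge0$. We claim that
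\begin{equation}\label{Lam}
\lambda_m=\log(d_{m-1}/d_m)+O(1)\quad\text{off }F_m .
\end{equation}
Let $x'=(u',y')$ be a point of $F_m$ nearest to $x\notin F_m$. Whenever $x'\in S_m$ and the segment $[u,u']$ lies in $\Omega_m$, we have
\begin{equation}\label{Comp}
d_m(x)\le\|x-\pi x\|\le\|y-y'\|+\|u-u'\|\le\sqrt2\,d_m(x).
\end{equation}
If $x\in U_m$, then $\|x'-\pi x\|\le\frac12d_{m-1}(\pi x)$, so \eqref{Comp} applies by \eqref{Ball}. Thus $s_m$ is comparable to $d_m/d_{m-1}$ on $U_m$. Conversely, if $d_m(x)/d_{m-1}(x)$ is small enough, then $x'\in S_m$, and \eqref{Comp} applies by \eqref{Ball} at $x'$; this gives $x\in U_m$. So $d_m/d_{m-1}$ is bounded below off $U_m$, and \eqref{Lam} follows.

\smallskip
\emph{Step 3: normal directions.}
For $0\le m<N$ define, off $F_m$, the symmetric matrix
\[
A_m=(\log d_0)I-\sum_{i=1}^m\lambda_iQ_i ,
\]
where the $i$th term is zero off $U_i$. We claim that
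\begin{equation}\label{Eig}
A_m(x)\nu=(\log d_m(x))\,\nu+O(1)
\end{equation}
for $x\notin F_m$ and a unit vector $\nu$, in each of the following situations:
\begin{enumerate}[{\rm (a)}]
\item $x$ has a unique nearest point $x'$ in $F_m$, and $\nu=(x-x')/\|x-x'\|$;
\item $x\in S_{m+1}$, and $\nu$ is normal to $S_{m+1}$ at $x$.
\end{enumerate}
Since $\lambda_is_i$ is bounded and the sum of the estimates \eqref{Lam} telescopes, it is enough to prove that
\begin{equation}\label{Ang}
\|P_i(x)\nu\|\le Cs_i(x)\quad\text{whenever } 1\le i\le m\text{ and }x\in U_i .
\end{equation}
The set $Z$ attached to $S_i$ contains the set of Lemma~\ref{Verdier} for $\psi(u,z)=d_m(u,\xi(u)+z)$. Together with \eqref{Ball}, this gives $\|P_i\nabla d_m\|\le Cs_i$ on a dense subset of $U_i$ where $d_m$ is differentiable. At such a point off $F_m$, the gradient $\nabla d_m$ is the unit vector pointing away from the nearest point of $F_m$. In situation (a), these nearest points tend to $x'$ as we approach $x$, and \eqref{Ang} follows.

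In situation (b) we have $m+1<N$, because $S_N$ is open. For small $t>0$, the point $x$ is the unique point of $F_{m+1}$ nearest to $x+t\nu$. Apply the case just proved to $F_{m+1}$ and $x+t\nu$, and let $t\to0$.

\smallskip
\emph{Step 4: the field is nearly adapted on the next sheet.}
We construct, for $0\le m<N$, continuous fields $X_m$ on $\R^n$, equal to $X_0$ on $F_0$, such that
\begin{equation}\label{Ind}
\begin{gathered}
X_m\text{ is adapted to }\cH_m\text{ on }F_m,\\
X_m\text{ is smooth off }F_m,\text{ with }DX_m=\kappa A_m+O(1).
\end{gathered}
\end{equation}
The field $X_0$ is given. Suppose that $X_{m-1}$ has been constructed, where $1\le m\le N$. Let $p\in S_m$, let $p'$ be a nearest point of $F_{m-1}$, and write $p=p'+d\,\nu$ with $d=d_{m-1}(p)$. For $0<t<d$, the point $p'$ is the unique point of $F_{m-1}$ nearest to $p'+t\nu$. Integrating \eqref{Eig} along this segment gives
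\[
X_{m-1}(p)=X_{m-1}(p')+\kappa(p-p')\log d+O(d).
\]
On the other hand, $X_{m-1}(p')$ is adapted at $p'$ to the family $\cK'$ of Step~1. Lemma~\ref{Lift}, applied at $(p',p)$, gives a vector $v$ that is $(\cH_m^+,C)$-adapted at $p$ and satisfies
\[
v_j-X_{m-1}(p')_j=\ell(p_j-p_j')+O(d)=\kappa(p_j-p'_j)\log d+O(d).
\]
The last equality holds because $t\log(|t|/d)=O(d)$ for $|t|\le d$. As $\cH_m^+$ contains a function with domain $S$, we conclude that
\begin{equation}\label{Near}
v\in \Tan_pS_m,\qquad X_{m-1}(p)=v+O(d).
\end{equation}

For $p=(u,\xi(u))$ write $X_{m-1}(p)=(X^u,X^y)\in\R^k\times\R^{n-k}$, and put
\[
e(u)=\big(0,\,D\xi(u)X^u-X^y\big).
\]
The vector $X_{m-1}(p)+e(u)=(X^u,D\xi\,X^u)$ is tangent to $S_m$. By \eqref{Near} we have $e(u)=O(d)$, so this vector differs from $v$ by a tangent vector of size $O(d)$. By \eqref{Tang},
\begin{equation}\label{Ad}
X_{m-1}(p)+e(u)\ \text{ is $(\cH_m^+,C)$-adapted at }p .
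\end{equation}

If $m=N$, then $k=n$ and $e=0$. So $X=X_{N-1}$ is adapted to $\cH$ on all of $\B$. In view of \eqref{Lam}, the proposition then holds with $F=F_{N-1}$ and $B=\sum_{i<N}\lambda_iQ_i$.

\smallskip
\emph{Step 5: the correction.}
It remains to construct $X_m$ when $m<N$. We first show that $De=O(1)$. Let $L$ be the matrix $(D\xi,\,-I)$ and let $\tau_j=\partial_j(u,\xi(u))$. By the symmetry of second derivatives,
\[
\partial_je=\big(0,\ D(\partial_j\xi)\,X^u+L\,DX_{m-1}(p)\,\tau_j\big).
\]
The first term is bounded by \eqref{Ad}, because the entries of $D\xi$ are bounded functions in $\cH_m^+$. The rows of $L$ are bounded normal vectors to $S_m$. For a unit normal $\nu$, the symmetry of $A_{m-1}$ and situation (b) of \eqref{Eig} give
\[
\langle\nu,DX_{m-1}\tau_j\rangle=\kappa\langle A_{m-1}\nu,\tau_j\rangle+O(1)=O(1).
\]
So the second term is bounded too.

Put $\mathbf n(x)=Q_m(x)(x-\pi x)$ on $U_m$. Define $X_m=X_{m-1}$ off $U_m$, and
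\[
X_m=X_{m-1}+\chi(s_m)\,e(u)-\kappa\lambda_m\mathbf n\quad\text{on }U_m ,
\]
where $\lambda_m\mathbf n$ is extended continuously by zero to $S_m$. The added terms are $O(d_{m-1})$ and vanish where $s_m\ge\frac12$. Hence $X_m$ is continuous on $\R^n$, smooth off $F_m$, and equal to $X_{m-1}$ on $F_{m-1}$. By \eqref{Ad} and the inclusion $\cH_m\subset\cH_{m-1}$, it is adapted to $\cH_m$ on $F_m$.

On $U_m\setminus S_m$ we have $\|\nabla s_m\|\le C/d_{m-1}$, so $D(\chi(s_m)e)=O(1)$. Also $\|\nabla\lambda_m\|\le C/(s_md_{m-1})$ and $\|\mathbf n\|\le Cs_md_{m-1}$. Finally, $Q_mD\pi=0$ and $\|DQ_m\|\le C/d_{m-1}$, so $D\mathbf n=Q_m+O(s_m)$. Therefore $D(\lambda_m\mathbf n)=\lambda_mQ_m+O(1)$, and \eqref{Ind} holds.
\end{proof}

Now let $T$ be a model of depth $(\alpha,a)$. We introduce the normalized potential and a horn-neighbourhood of the zero set of $T$:
\[
\theta(x)=\frac{T(x)}{\rho^\alpha},\qquad \cN=\{x\ne0:|\theta(x)|\le a+1\}.
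\]

\begin{proposition}\label{Fields}
The following hold on a punctured neighbourhood of $0$, with all estimates taken as $x\to0$.
\begin{enumerate}[{\rm (i)}]
\item There is a smooth vector field $V$ such that
\begin{gather*}
V=x+o(\rho),\qquad DV=O(1),\qquad \langle DV\,v,v\rangle\ge(1-o(1))\|v\|^2\ \text{ for all }v,\\
\rho^{-\alpha}\langle\nabla T,V\rangle=\alpha\theta+o(1)\quad\text{on }\cN .
\end{gather*}
\item For all but finitely many $c\in(-a,0)$ there is a smooth vector field $W$ such that
\begin{gather*}
W=O(\rho),\qquad DW=O(1),\qquad \langle W,x\rangle=0,\\
\rho^{-\alpha}\langle\nabla T,W\rangle=1+O(|\theta-c|)+o(1)\quad\text{on }\cN .
\end{gather*}
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a smooth probability density $\phi$ supported in the unit ball. For a continuous field $X$ put
\[
X_\sigma(x)=\int X(x+\sigma z)\phi(z)\,dz,\qquad \widetilde X(x)=X_\sigma(x)\big|_{\sigma=\rho^{\alpha+1}} .
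\]
The field $\widetilde X$ is smooth off the origin.

(i) Apply Proposition~\ref{Ext} with $\kappa=1$, $F_0=\{0\}$, $\B=\B_1$, $X_0=x\log\rho$ and $\cH=\{T|_{\R^n\setminus\{0\}},x_1,\dots,x_n\}$. This is allowed because, at a single point, the zero vector is adapted to any test family. As $t\log|t|$ is bounded on bounded sets, the resulting field satisfies
\begin{equation}\label{Eul}
X=x\log\rho+O(\rho),\qquad \langle\nabla T,X\rangle=\alpha T\log\rho+O(\rho^\alpha)\ \text{ on }\cN .
\end{equation}
Write $d_F=\dist(\cdot,F)$. In the unit ball, $\|DX\|\le\log(1/d_F)+O(1)$, which is integrable by \eqref{Int}. Almost every line parallel to a coordinate axis meets $F$ in a finite set. So $DX$ is the distributional derivative of the continuous field $X$. For small $\rho$ and $\sigma$, Jensen's inequality and \eqref{Int} give
\[
\int\log\frac1{d_F(x+\sigma z)}\,\phi(z)\,dz\le2\log\int d_F(x+\sigma z)^{-1/2}\phi(z)\,dz\le 2\log(C\sigma^{-n}).
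\]
Hence the derivatives of $X_\sigma(x)$ in $x$ and in $\sigma$ are $O(|\log\sigma|)$. It follows that
\[
\widetilde X=X+O(\rho^{\alpha+1}|\log\rho|),\qquad D\widetilde X=(\log\rho)I-\widetilde B+O(1),
\]
where $\widetilde B$ is an average of $B$. It is positive semidefinite and $O(|\log\rho|)$. Set $V=\widetilde X/\log\rho$. Since $\log\rho<0$ and $\widetilde X=O(\rho|\log\rho|)$,
\[
DV=I+\frac{\widetilde B}{|\log\rho|}+O\Big(\frac1{|\log\rho|}\Big).
\]
Together with \eqref{Eul} and the boundedness of $\nabla T$, this proves (i).

(ii) Apply Proposition~\ref{Ext} in $\R^n\times\R$, with variables $(x,t)$. Take $\kappa=0$, $F_0=\{0\}\times[-a,0]$, $\B=\B_{a+1}$, and the single test function $\theta(x)-t$ on $\{x\ne0\}$. After removing finitely many points, $(-a,0)$ splits into open intervals $\Lambda$ with the following property. For each $h\in\cH_0$, either $\{0\}\times\Lambda$ misses $M_h$, or it lies in $M_h$ and $h$ vanishes on it everywhere or nowhere.

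Let $c$ belong to such an interval. Take a smooth function $\zeta$ with compact support in that interval and $\zeta(c)=1$. Then $X_0(x,t)=(0,\zeta(t))$ is adapted to $\cH_0$ on $F_0$. The resulting field $X$ has bounded derivative off $F$, so it is Lipschitz, by the argument with lines used above. Write $X(x,c)=(Y(x),w(x))$. Since $X(0,c)=(0,1)$, we have $Y=O(\rho)$ and $w=1+O(\rho)$. Adaptedness means that $\langle\nabla\theta,Y\rangle=w+O(|\theta-c|)$.

Now $\widetilde Y=Y+O(\rho^{\alpha+1})$ and $D\widetilde Y=O(1)$, while $\nabla\theta=O(\rho^{-\alpha})$ on $\cN$. Therefore
\[
\langle\nabla\theta,\widetilde Y\rangle=1+O(|\theta-c|)+o(1)\quad\text{on }\cN .
\]
Put
\[
W=\widetilde Y-\frac{\langle\widetilde Y,x\rangle}{\langle V,x\rangle}\,V .
\]
The coefficient of $V$ is bounded and has gradient $O(1/\rho)$. So $W=O(\rho)$, $DW=O(1)$ and $\langle W,x\rangle=0$. The last identity gives $\rho^{-\alpha}\langle\nabla T,W\rangle=\langle\nabla\theta,W\rangle$. By (i), $\langle\nabla\theta,V\rangle=o(1)$ on $\cN$, and (ii) follows.
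\end{proof}

\section{The main result and its corollaries}\label{S4}

Let $T$ be a model of depth $(\alpha,a)$, and put $\beta=\alpha/2$ and $b=\sqrt{2a}$. We first study the forced equation
\begin{equation}\label{Forced}
\frac{d}{dt}\big(G(x)\dot x\big)-\frac12\nabla_x\langle G(x)\dot x,\dot x\rangle=-\nabla T(x)+R
\end{equation}
under the bound
\begin{equation}\label{Small}
\|R\|\le\gamma\big(\|x\|^{\alpha-1}+\|\dot x\|^{2-2/\alpha}\big).
\end{equation}
The rescaling below is of McGehee type (compare \cite{Burgos2}), but it is governed by the depth of $T$ and not by its lowest degree. The field $V$ yields a quantity that is almost monotone. The field $W$ supplies the strict inequality needed to absorb $R$.

\begin{lemma}\label{Escape}
For every $b'\in(0,b)$ there are $\gamma>0$ and $\delta\in(0,1)$ with the following property. Let $x\colon[0,t_1]\to\B_\delta\setminus\{0\}$ be a $C^2$ solution of \eqref{Forced}, where $R=R(t)$ satisfies \eqref{Small}. Suppose that
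\[
\theta(x)\le-a+\gamma\quad\text{and}\quad\|\dot x-b\rho^{\beta-1}x\|\le\gamma\rho^\beta\qquad\text{at }t=0 .
\]
Then $\dot\rho\ge b'\rho^\beta$ and $\|\dot x\|\le(b+2)\rho^\beta$ on $[0,t_1]$.
\end{lemma}

\begin{proof}
Choose $j\in(b',b)$ such that Proposition~\ref{Fields}(ii) applies to $c=-j^2/2$, and take the fields $V$ and $W$. Let $\epsilon,\eta\in(0,1)$ be parameters, to be fixed below. Constants do not depend on $\epsilon,\eta,\gamma,\delta$ or on the solution. The letter $\omega$ denotes any quantity, of either sign, that tends to zero uniformly as $(\gamma,\delta)\to(0,0)$. Put $p=G(x)\dot x$ and
\[
q=\frac p{\rho^\beta},\qquad E=\frac{\frac12\langle G^{-1}p,p\rangle+T(x)}{\rho^\alpha},\qquad J=\frac{\langle V-\epsilon W,p\rangle}{\rho^{\beta+1}} .
\]
Write $q=q_0\,x/\rho+q_\perp$ with $q_\perp\perp x$. A prime on a function of time denotes the derivative $\rho^{1-\beta}\,d/dt$. We shall show that the solution stays in the region
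\begin{equation}\label{Reg}
|E|\le\eta,\qquad J\ge j .
\end{equation}

Suppose that $|E|\le\eta$. Since $\theta\ge-a+\omega$, we have $x\in\cN$ and $\|q\|^2\le b^2+2+\omega$. In particular $\|\dot x\|\le(b+2)\rho^\beta$, and $\rho^{1-\alpha}\|R\|=\omega$. Moreover,
\begin{equation}\label{Rel}
\theta=E-\tfrac12\|q\|^2+\omega,\qquad \frac{\dot\rho}{\rho^\beta}=q_0+\omega,\qquad J=q_0+O(\epsilon\|q_\perp\|)+\omega .
\end{equation}
The numerator of $E$ has time derivative $\langle R,\dot x\rangle$. Hence
\begin{equation}\label{En}
E'=-\alpha E\,\frac{\dot\rho}{\rho^\beta}+\omega .
\end{equation}
From $\dot x=p+O(\rho\|p\|)$ and $\dot p=-\nabla T+R+O(\|p\|^2)$ we get
\[
J'=\langle(DV-\epsilon DW)q,q\rangle-\rho^{-\alpha}\langle\nabla T,V-\epsilon W\rangle-(\beta+1)Jq_0+\omega .
\]
Differentiating $\langle W,x\rangle=0$ in the direction $x$ gives $\langle DW\,x,x\rangle=0$. So $\langle DW\,q,q\rangle=O(\|q_\perp\|)$. By Proposition~\ref{Fields} and \eqref{Rel},
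\begin{align*}
J'&\ge\|q\|^2-\alpha\theta-(\beta+1)q_0^2+\epsilon-C\epsilon\big(\|q_\perp\|+|\theta-c|\big)+\omega\\
&=(\beta+1)\|q_\perp\|^2-\alpha E+\epsilon-C\epsilon\big(\|q_\perp\|+|\theta-c|\big)+\omega .
\end{align*}
If in addition $J=j$, then \eqref{Rel} gives
\[
\theta-c=E-\tfrac12\|q_\perp\|^2+\tfrac12(j^2-q_0^2)+\omega=O(\eta+\|q_\perp\|)+\omega .
\]
So for a suitable constant $C_1$, when $|E|\le\eta$ and $J=j$,
\begin{equation}\label{Strict}
J'\ge\|q_\perp\|^2-C_1\epsilon\|q_\perp\|+\epsilon-C_1\eta+\omega\ge\epsilon-\tfrac14C_1^2\epsilon^2-C_1\eta+\omega .
\end{equation}
By \eqref{Rel} we may also assume that $\dot\rho/\rho^\beta\ge j-C_1\epsilon+\omega$ throughout the region \eqref{Reg}.

Choose $\epsilon$ with $C_1^2\epsilon<1$ and $j-C_1\epsilon>b'$. Then choose $\eta$ with $C_1\eta<\epsilon/4$, and finally take $\gamma$ and $\delta$ small. In the region \eqref{Reg} we now have $\dot\rho\ge b'\rho^\beta$. On its boundary, $|E|'<0$ where $|E|=\eta$, by \eqref{En}, and $J'>0$ where $J=j$, by \eqref{Strict}. At $t=0$ we have $E=\omega$ and $J=b+\omega$, so both inequalities in \eqref{Reg} are strict. There can therefore be no first time at which one of them becomes an equality.
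\end{proof}

\begin{theorem}\label{Rate}
Let $T$ be a model of depth $(\alpha,a)$, and let $f$ be a potential with $\nabla f-\nabla T=o(\|x\|^{\alpha-1})$.
\begin{enumerate}[{\rm (i)}]
\item Equation \eqref{EL} has an asymptotic motion such that, as $t\to+\infty$,
\[
-\frac d{dt}\|x\|\sim\|\dot x\|\sim\sqrt{2a}\,\|x\|^{\alpha/2},\qquad f(x)\sim-a\|x\|^\alpha .
\]
Consequently $\log\|x(t)\|\sim-\sqrt{2a}\,t$ if $\alpha=2$, and
\[
\|x(t)\|\sim\Big((\alpha-2)\sqrt{a/2}\;t\Big)^{-2/(\alpha-2)}\quad\text{if }\alpha>2 .
\]
\item There is $\gamma>0$ such that the equilibrium remains unstable when any continuous force $R(t,x,\dot x)$ satisfying \eqref{Small} is added to the right side of \eqref{EL}.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat $\nabla T-\nabla f$ as part of the force in \eqref{Forced}. Given $b'$, take $\gamma(b')$ and $\delta(b')$ from Lemma~\ref{Escape}, and decrease $\delta(b')$ so that $\|\nabla T-\nabla f\|\le\frac12\gamma(b')\rho^{\alpha-1}$ on $\B_{\delta(b')}$. Put $\delta=\delta(b/2)$ and $\gamma=\frac12\gamma(b/2)$.

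Let $z_k$ minimize $T$ on the sphere of radius $1/k$. Let $x_k(\cdot)$ be a solution starting at $z_k$ with velocity $b\|z_k\|^{\beta-1}z_k$. These initial data tend to $(0,0)$, and for each fixed $b'$ they satisfy the hypotheses of Lemma~\ref{Escape} when $k$ is large. While $x_k$ is in $\B_\delta$, its velocity is bounded and $\dot\rho\ge\frac b2\rho^\beta$. So it reaches the sphere of radius $\delta$ at a finite time $t_k$. This remains true with an additional force as in (ii), which proves (ii).

For (i), take no additional force, and shift time so that $x_k$ is defined on $[-t_k,0]$. Since $\dot\rho\le(b+2)\rho$, we have $\|x_k(t)\|\ge\delta e^{(b+2)t}$, and hence $t_k\to\infty$. The $x_k$ and their first two derivatives are uniformly bounded. A subsequence converges in $C^1$ on compact intervals to a solution $x\colon(-\infty,0]\to\B_\delta\setminus\{0\}$ of \eqref{EL}.

The estimates of Lemma~\ref{Escape} for $b'=b/2$ pass to the limit. They show that $(x,\dot x)\to(0,0)$ as $t\to-\infty$, so this solution has zero energy. Now let $b'<b$ be arbitrary. Since $\|x_k\|$ increases, the part of $x_k$ inside $\B_{\delta(b')}$ is an initial segment, and the lemma applies to it for large $k$. So the limit satisfies $\dot\rho\ge b'\rho^\beta$ whenever $\rho<\delta(b')$. On the other hand, zero energy and $f=T+o(\rho^\alpha)$ give
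\[
\dot\rho^2\le\|\dot x\|^2=-(2+o(1))f(x)\le(b^2+o(1))\rho^\alpha .
\]
Therefore $\dot\rho\sim\|\dot x\|\sim b\rho^\beta$ and $f(x)\sim-a\rho^\alpha$ as $t\to-\infty$. Reversing time and integrating gives (i).
\end{proof}

We can now prove the main result. The implication (i) $\Rightarrow$ (iv) is Lyapunov's conjecture.

\begin{theorem}\label{Main}
Let $f$ be a potential of class $C^r$ with $2\le r<\infty$. The following statements are equivalent:
\begin{enumerate}[{\rm (i)}]
\item There is no $g\in\cF_r$ for which $0$ is a local minimum of $f+g$.
\item $\mu_r(f)<0$.
\item For every $g\in\cF_r$, the potential $f+g$ has an asymptotic motion.
\item For every $g\in\cF_r$, the potential $f+g$ is unstable.
\end{enumerate}
In particular, {\rm (iii)} and {\rm (iv)} do not depend on the kinetic energy.
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (i): We have $\mu_r(f+g)=\mu_r(f)<0$.

(ii) $\Rightarrow$ (iii): By Lemma~\ref{Tri}, $T=T^rf$ is a model of depth $(\alpha,a)$ with $\alpha\le r$. Since $f+g-T\in\cF_r$, its gradient is $o(\rho^{\alpha-1})$. So Theorem~\ref{Rate} applies to $f+g$.

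(iii) $\Rightarrow$ (iv): Reverse time.

(i) $\Rightarrow$ (ii) and (iv) $\Rightarrow$ (ii): Suppose that $\mu_r(f)\ge0$. Then some $f+g$ with $g\in\cF_r$ has a strict local minimum at $0$: take $g=0$ if $\mu_r(f)>0$, and use Lemma~\ref{Tri}(ii) otherwise. This potential is stable by the Lagrange--Dirichlet theorem. So both (i) and (iv) fail.
\end{proof}

\begin{remark}
(i) Both parts of Theorem~\ref{Rate} are sharp in the following sense. Every asymptotic motion has zero energy, so its speed is at most $(\sqrt{2a}+o(1))\rho^{\alpha/2}$. The force $-\nabla(2a\rho^\alpha)$ has size $2a\alpha\rho^{\alpha-1}$ and makes the equilibrium stable. Thus the exponent $\alpha-1$ in \eqref{Small} cannot be lowered, and $\gamma$ cannot be arbitrary.

(ii) If $f$ is analytic and $0$ is not a local minimum, the curve selection lemma gives $\mu_r(f)<0$ for some $r$. So Theorem~\ref{Main} contains the theorems of \cite{BJK,Yuan} on asymptotic motions of analytic potentials. For analytic $f$ and $G=I$, the rate in Theorem~\ref{Rate} can also be read from the construction in \cite{Yuan}. We do not recover the instability of non-strict minima proved in \cite{BJK}, which no Taylor polynomial can detect.

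(iii) In \cite{AG} the conjecture is phrased with the punctual jets of \cite{Barone}, for which $f$ need only be $C^2$ with $f-T=o(\rho^r)$ for a polynomial $T$. Theorem~\ref{Rate} covers this setting provided that $\nabla f-\nabla T=o(\rho^{r-1})$. We make no claim when the gradient of the remainder is not controlled.
\end{remark}

The first corollary is a converse of the Lagrange--Dirichlet theorem that holds for all smooth potentials. Example~\ref{Ex1}(i) shows that the flat term is needed.

\begin{corollary}\label{Flat}
If a $C^\infty$ potential $f$ is stable, then there is a $C^\infty$ function $g$ with zero Taylor series at $0$ such that $f+g$ has a strict local minimum at $0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{Main}, $\mu_r(f)\ge0$ for every $r$. So the positive numbers
\[
\epsilon_k=e^{-k^2}+\sup_{\|x\|\le2^{-k}}(-f(x)),\qquad k\ge k_0,
\]
are $O(2^{-kr})$ for every $r$. Let $\phi\ge0$ be smooth, supported in $\{\frac14\le\rho\le2\}$ and equal to $1$ on $\{\frac12\le\rho\le1\}$. Then $g(x)=\sum_{k\ge k_0}\epsilon_k\phi(2^kx)$ has the required properties.
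\end{proof}

The next corollary answers the opening question, in every class of smoothness.

\begin{corollary}\label{Det}
Let $2\le r\le s\le\infty$ with $r$ finite. Let $\mathcal E$ be the set of all $C^s$ potentials with a given $r$th Taylor polynomial.
\begin{enumerate}[{\rm (i)}]
\item All members of $\mathcal E$ are stable if and only if all of them have a local minimum at $0$.
\item All members of $\mathcal E$ are unstable if and only if none of them has a local minimum at $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Suppose that some $f\in\mathcal E$ is unstable or has no local minimum at $0$. We find a member of $\mathcal E$ with both properties. In either case $0$ is not a strict local minimum of $f$. If $s<\infty$, this gives $\mu_s(f)\le0$. When $\mu_s(f)<0$, take $f$ itself, by Theorem~\ref{Main}. When $\mu_s(f)=0$, take the model $T^sf-\rho^\alpha$ of Lemma~\ref{Tri}(ii), which is unstable by Theorem~\ref{Rate}. If $s=\infty$, take $f-\rho^{2r}$, for which $\mu_{2r}\le-1$.

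(ii) Suppose that some $f\in\mathcal E$ is stable or has a local minimum at $0$. Then $\mu_k(f)\ge0$ for every integer $k$ with $2\le k\le s$. Lemma~\ref{Tri}(ii) for finite $s$, or the proof of Corollary~\ref{Flat} for $s=\infty$, shows that some member of $\mathcal E$ has a strict local minimum at $0$. That member has both properties.
\end{proof}

Under the {\L}ojasiewicz inequality below, Ph\d{a}m \cite[Corollary~3.5]{Pham} showed that $f$ and $T^rf$ have a local minimum simultaneously. The same inequality settles the dynamics.

\begin{corollary}
Let $f$ be a $C^r$ potential. Suppose that there are positive constants $c,\delta,w$ such that
\[
\|\nabla f(x)\|\ge c\|x\|^{r-1}\quad\text{whenever }x\in\B_\delta\text{ and }|f(x)|\le w\|x\|^r .
\]
Then $f$ is stable if and only if $T^rf$ has a local minimum at $0$. If $T^rf$ has no local minimum there, $f$ has an asymptotic motion.
\end{corollary}

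\begin{proof}
By Theorem~\ref{Main} and the Lagrange--Dirichlet theorem, it suffices to exclude $\mu_r(f)=0$. Let $T=T^rf$. Choose a semialgebraic curve $z(\rho)$ such that $z(\rho)$ minimizes $T$ on the sphere of radius $\rho$, and put $m(\rho)=T(z(\rho))$. The curve is smooth for small $\rho>0$, and $\nabla T(z)$ is parallel to $z$. Hence $\|\nabla T(z)\|=|dm/d\rho|$. If $\mu_r(f)=0$, then $m=o(\rho^r)$, and the Puiseux expansion of $m$ gives $dm/d\rho=o(\rho^{r-1})$. Thus $f(z)=o(\rho^r)$ and $\nabla f(z)=o(\rho^{r-1})$, contrary to the hypothesis.
\end{proof}

\begin{example}
We return to Example~\ref{Ex1}(ii), where $T=(y^2+z^2-x^3)^2-x^5y$. Clearly $T\ge0$ when $x=0$. For $x\ne0$ write $(y,z)=|x|^{3/2}(u,v)$. Then
\[
T=x^6\big((u^2+v^2\mp1)^2\mp u|x|^{1/2}\big),
\]
with the upper signs for $x>0$. So near the origin $T$ is negative only where $x>0$ and $u^2+v^2=1+o(1)$. There $x\sim\rho$ and $T\ge-(1+o(1))x^{13/2}$, while $T=-x^{13/2}$ at $(u,v)=(1,0)$. Thus $T$ has depth $(\frac{13}2,1)$.

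For every $g\in\cF_7$, the potential $T+g$ is therefore unstable, and it has an asymptotic motion whose distance to the origin is equivalent to $\big(\frac{9\sqrt2}4\,t\big)^{-4/9}$. The order $7$ cannot be lowered, although $T$ has degree $6$: the function $2\rho^{13/2}$ belongs to $\cF_6$, and $T+2\rho^{13/2}$ is stable.
\end{example}

\end{document}
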